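\documentclass[3p,authoryear,preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Network Inference and Influence Maximization from Final Active Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Influence maximization from samples (IMS) asks for an influential seed set in an unknown network, given passively observed cascades. Zhang, Chen, Sun and Zhang (2021) solved it by reading the seeds and the first diffusion step, and asked what can be done from final active sets. We show that under the independent cascade model this problem is exponentially hard: under the assumptions that suffice with timestamps, $2^{n^{1/12}}$ final sets give no ratio better than $O(n^{-1/12})$. Our main result is that the hardness disappears once users are occasionally \emph{absent}, that is, offline or held out of a campaign. Any inverse-polynomial rate of independent absences is enough. Given only who was absent and who ended up active, with neither seeds nor timestamps, a convex program recovers every edge probability that polynomially many samples can distinguish from $1$. This holds on all directed networks, with no condition on cycles, degrees or edge probabilities. It yields polynomial-time IMS algorithms with the ratios that Zhang et al.\ obtained from timestamps, under both the independent cascade and linear threshold models. Under the former, our algorithm also works when most users are never seeded, a case in which polynomially many fully timestamped cascades provably do not suffice.
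\end{abstract}

\begin{keyword}
influence maximization \sep network inference \sep optimization from samples \sep learning without timestamps
\end{keyword}
\end{frontmatter}

\section{Introduction}

Influence maximization seeks $k$ \emph{seeds} in a social network that activate as many users as possible in expectation. When the network is known, the greedy algorithm has ratio $1-1/e-\varepsilon$ under the \emph{independent cascade} (IC) and \emph{linear threshold} (LT) models \citep{KKT03}. When it is unknown, the seeds must be chosen from records of earlier cascades. \citet{ZCSZ21} called this problem \emph{influence maximization from samples} (IMS) and gave constant approximations on arbitrary networks.

Their algorithms need the seeds of each cascade and the users activated after exactly one step. Many records, such as lists of eventual buyers, contain neither. They therefore raised the following problem.

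\begin{quotation}
\noindent\textbf{IMS from final sets.} Can a constant approximation be computed from polynomially many cascades if only their final active sets are recorded?
\end{quotation}

The corresponding learning problem is as follows.

\begin{quotation}
\noindent\textbf{Network inference from final sets.} Which edge parameters can be estimated in polynomial time from such records?
\end{quotation}

Directed cycles are a basic obstacle to both. Once a node is active, its own cascade may activate its in-neighbors and erase the evidence of what activated it.

Our first contribution shows that this obstacle is fatal in the standard IC model. Suppose that each of the $n$ nodes is seeded independently with the known probability $k/n$. Then $2^{n^{1/12}}$ final sets give no ratio better than $O(n^{-1/12})$, whatever the running time (Theorem~\ref{thm:exp}). The same bound holds if the seeds are recorded but come from a subset of the nodes.

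Our second and main contribution shows that a very small change makes both problems tractable on every network. Suppose that in each cascade every user is independently \emph{absent} with probability at least $\alpha$. An absent user neither adopts nor transmits. Absences arise when users are offline, and a platform can create them with a random holdout group. Our bounds are polynomial in $1/\alpha$, so one absent user per cascade on average is enough.

\begin{itemize}
\item From the absent set and the final active set, we estimate in polynomial time every IC edge probability that polynomially many samples can distinguish from $1$ (Theorem~\ref{thm:infer} and Corollary~\ref{cor:opt}). If the seeds are also recorded, their distribution may be arbitrary. If the seeds are recorded and independent, and every node can be a seed, the absences need not be recorded.
\item If a sample has at most $ck$ seeds in expectation, we obtain ratio $(1-1/e)/(1+c)-\varepsilon$ on every IC network, using one further draw from the seed distribution. If no node is almost always active, we obtain $1-1/e-\varepsilon$ without that draw (Theorem~\ref{thm:ims}). The second case includes the hard instances above. Under the LT model we recover all weights and obtain $1-1/e-\varepsilon$ (Theorem~\ref{thm:lt}).
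\item The IC guarantees only require the \emph{candidate} nodes, among which we optimize, to appear as seeds. Timestamps cannot achieve this: without absences, $n^{\Omega(\log n/\log\log n)}$ timestamped cascades are necessary (Theorem~\ref{thm:time}).
\end{itemize}

Absences are used twice. The absence of $v$ shows what the final set looks like when $v$ cannot disturb it. Comparing with the cascades in which $v$ is present but inactive gives a convex problem for the edges into $v$. This problem may still be ill-conditioned, because in-neighbors of $v$ may always be active together. The absence of a second node removes exactly one subtree of a dominator tree, and subtree sums determine individual weights in a well-conditioned way.

\subsection{Related Work}

\citet{BRS17} introduced optimization from samples and ruled out a constant ratio for coverage functions. \citet{CSZZ20} recovered a constant ratio when samples list the covered elements, and \citet{ZCSZ21} extended this to timestamped cascades. We borrow two ideas from the latter: setting unlearnable probabilities to $1$, and adding a random seed set to the solution. They apply the first to all edges into an almost always active node, while we apply it pair by pair. Our lower bounds follow the plan of \citet{BRS17}, in which a good group agrees with bad groups on small sets. We obtain this agreement by the polynomial duality of \citet{LN90}. The new step in Theorem~\ref{thm:exp} is to hide the construction although every node is observed.

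With timestamps, IC parameters can be learned by convex programming \citep{NS12,PH15}. Without them, \citet{AHK14} gave efficient algorithms for trees. \citet{NPS15} proved PAC learnability of influence functions from seeds and final sets, without an efficient algorithm. \citet{HXKL16} allowed activations to go unrecorded; such users still transmit, unlike absent users.

The closest use of node removal is by \citet{AAR10}. They learn IC networks from queries that activate and suppress freely chosen sets of nodes and return exact probabilities. Our removals are rare and passive, and each sample is a single outcome. Interventions are also a standard way to identify cyclic causal models \citep{HEH12}. Our convex objectives are forms of calibration and density-ratio estimation \citep{DS92,KHS09}. Dominator trees have been used to measure the effect of vaccinating a node in a known network \citep{ZP14}.

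\subsection{Organization}

Section~\ref{sec:pre} fixes the model and notation. Sections~\ref{sec:ic} and~\ref{sec:lt} give the algorithms for the IC and LT models. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:con} lists remaining questions.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Social network, diffusion model and influence maximization}
Let $V$ be a set of $n\ge2$ nodes. We describe the diffusion by a random directed graph $L$ of \emph{live} edges \citep{KKT03}. Under the IC model, each pair $(u,v)$ with $u\ne v$ is live independently with probability $p_{uv}\in[0,1]$. Under the LT model, each node $v$ independently selects at most one incoming edge, and selects $(u,v)$ with probability $w_{uv}$. The edge set is unknown.

For $S,H\subseteq V$, let $\Phi(S,H)$ be the set of nodes reachable from $S\setminus H$ along live paths that avoid $H$. Nodes in $H$ are \emph{absent} and the others are \emph{present}. For $b\in[0,1]^V$, let $\sigma_b(T)=\E|\Phi(T,H)|$, where $H$ contains each $v$ independently with probability $b_v$. The ordinary influence spread is $\sigma=\sigma_0$.

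Each $\sigma_b$ is an average of coverage functions, so it is monotone and submodular. We write $\kappa$ for the ratio of an algorithm that maximizes it on a known network. Greedy selection with Monte Carlo estimates gives $\kappa=1-1/e-\varepsilon$ in polynomial time with high probability \citep{KKT03}.

\paragraph{The sampling setting}
A cascade is generated by independently drawing a seed set $S\sim\mathcal D$, a live-edge graph $L$, and an absent set $H$ that contains each $v$ independently with an unknown probability $a_v$. Its final set is $A=\Phi(S,H)$. Let $q_v=\Pr[v\in S]$. The standard model is the case $a=0$. Our algorithms make the following assumption.

\begin{assumption}[Absences]
\label{as:abs}
For some parameter $\alpha>0$, $\alpha\le a_v\le1/2$ for all $v\in V$.
\end{assumption}

The input consists of $t$ independent cascades, recorded in one of three formats.
\begin{enumerate}
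\item[(F1)] \emph{Seeds hidden.} We see $(H,A)$, and $\mathcal D$ is a product distribution.
\item[(F2)] \emph{Seeds arbitrary.} We see $(S,H,A)$, and $\mathcal D$ is arbitrary.
\item[(F3)] \emph{Absences hidden.} We see $(S,A)$, and $\mathcal D$ is a product distribution with $q_v\ge\gamma>0$ for all $v$.
\end{enumerate}
Put $\rho=\alpha$ in (F1) and (F2), and $\rho=\alpha\gamma$ in (F3).

\paragraph{Notations}
For $v\in V$ and $B\subseteq V\setminus\{v\}$, define
\[
\mu_v(B)=\Pr[A=B\mid v\notin H],\qquad \nu_v(B)=\Pr[A=B\mid v\in H],\qquad p_{0v}=q_v .
\]
In format (F2) we instead set $\nu_v(B)=\Pr[A=B,\ v\notin S\mid v\in H]$ and $p_{0v}=0$. Both measures have total mass at most $1$. For a measure $m$ and a function $g$, we write $m(g)=\sum_Bm(B)g(B)$.

Let $U=\{0\}\cup(V\setminus\{v\})$, where $0$ is an extra index, so $|U|=n$. Let $\chi_0=1$ and $\chi_u(B)=\one[u\in B]$. We identify $\theta\in\mathbb R^U$ with the function $\theta(B)=\theta_0+\sum_{u\in B}\theta_u$. Finally, let $s_{uv}=\mu_v(\chi_u)$, that is,
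\[
s_{uv}=\Pr[u\in A,\ v\notin A\mid v\notin H],\qquad s_{0v}=\Pr[v\notin A\mid v\notin H].
\]

\paragraph{Two standard tools}
The first follows by applying the Chernoff bound to the number of relevant samples and Hoeffding's inequality to their average.

\begin{lemma}
\label{lem:conc}
Let $\mathcal E$ be an event of probability at least $\rho$, let $Y\in[0,1]$ be a random variable, and let $\xi,\delta\in(0,1)$. Take $t\ge8\rho^{-1}\xi^{-2}\ln(3/\delta)$ independent samples. With probability at least $1-\delta$, the average of $Y$ over those satisfying $\mathcal E$ is within $\xi$ of $\E[Y\mid\mathcal E]$.
\end{lemma}

\begin{lemma}[Dominator tree, see \citealt{LT79}]
\label{lem:dom}
Suppose every node of a directed graph is reachable from a root $r$. There is a tree on the same nodes, rooted at $r$, in which the subtree of each node $x$ consists exactly of the nodes $u$ such that every path from $r$ to $u$ contains $x$.
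\end{lemma}

\section{Algorithms under the IC Model}
\label{sec:ic}

Section~\ref{sec:infer} estimates the edge probabilities, and Section~\ref{sec:ims} uses the estimates for IMS.

\subsection{Network Inference}
\label{sec:infer}

The measures $\mu_v$ and $\nu_v$ depend on the whole network, but their ratio is local.

\begin{lemma}
\label{lem:ratio}
For all $B\subseteq V\setminus\{v\}$ we have $\mu_v(B)=\nu_v(B)f_v(B)$, where
\[
f_v(B)=(1-p_{0v})\prod_{u\in B}(1-p_{uv})\ \ \text{under IC},\qquad
f_v(B)=(1-p_{0v})\Big(1-\sum_{u\in B}w_{uv}\Big)\ \ \text{under LT}.
\]
\end{lemma}

\begin{proof}
The set $A'=\Phi(S,H\cup\{v\})$ is determined by $S\setminus\{v\}$, $H\setminus\{v\}$ and the live edges that do not enter $v$. If $v\in H$, then $A=A'$. If $v\notin H$, then $v\notin A$ exactly when $v\notin S$ and no live edge goes from $A'$ to $v$, and in that case $A=A'$ again. The absence of $v$, the edges entering $v$, and the pair $(S,A')$ are independent. Hence
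\[
\mu_v(B)=\Pr[A'=B,\ v\notin S]\cdot\Pr[\text{no live edge from $B$ to $v$}].
\]
In format (F2) the first factor is $\nu_v(B)$. In the other formats $\mathcal D$ is a product distribution, so it is $(1-q_v)\nu_v(B)$.
\end{proof}

We next define estimators for functions $g$ with values in $[0,1]$. Empty averages are taken to be $0$.

In (F1) and (F2), let $\hat a_v$ be the frequency of $v\in H$. Let $\hat\mu_v(g)$ be the average of $\one[v\notin A]g(A)$ over samples with $v\notin H$. Let $\hat\nu_v(g)$ be the average, over samples with $v\in H$, of $g(A)$ in (F1) and of $\one[v\notin S]g(A)$ in (F2).

In (F3) we use the fact that an inactive seed must be absent. Let $\hat\nu_v(g)$ be the average of $g(A)$ over samples with $v\in S\setminus A$. Let $\hat a_v$ be the frequency of $v\notin A$ among samples with $v\in S$, capped at $1/2$. Let $\hat h$ be the average of $\one[v\notin A]g(A)$ over all samples, and put
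\[
\hat\mu_v(g)=\frac{\hat h-\hat a_v\hat\nu_v(g)}{1-\hat a_v}.
\]
In every format, $\hat\mu_v$ is linear in $g$, and $\hat\nu_v$ is a nonnegative measure of mass at most $1$ supported on the samples.

Algorithm~\ref{alg:infer} fits the ratio in Lemma~\ref{lem:ratio} using the variables $\lambda_u=-\ln(1-p_{uv})$. Its objective is convex, with bounded partial derivatives on a box, so projected gradient descent minimizes it in polynomial time.

\begin{algorithm}[tb]
\caption{Estimate Edge Probabilities from Final Sets}
\label{alg:infer}
\begin{algorithmic}[1]
\REQUIRE Samples in format (F1), (F2) or (F3), and parameters $\varepsilon,\beta\in(0,1)$.
\STATE Set $\eta=(\alpha\beta\varepsilon/(100n))^2$ and $\Lambda=2\ln(n/\eta)$.
\FOR{each $v\in V$}
\STATE Compute $\hat s_{uv}=\hat\mu_v(\chi_u)$ for all $u\in U$.
\STATE Find $\hat\lambda$ minimizing $\hat\Psi(\lambda)=\hat\nu_v(e^{-\lambda})+\sum_{u\in U}\hat s_{uv}\lambda_u$ over $[0,\Lambda]^U$, up to additive error $\eta$.
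\STATE For $u\in V\setminus\{v\}$, set $\hat p_{uv}=1-e^{-\hat\lambda_u}$ if $\hat s_{uv}\ge\beta/2$, and $\hat p_{uv}=1$ otherwise.
\ENDFOR
\STATE \textbf{return} $\hat p$.
\end{algorithmic}
\end{algorithm}

We first check the estimators.

\begin{lemma}
\label{lem:est}
Under Assumption~\ref{as:abs}, fix $v$, $g$ and $\xi,\delta\in(0,1)$. With $t=O(\rho^{-1}\xi^{-2}\ln(2/\delta))$ samples, with probability at least $1-\delta$, the estimates $\hat\nu_v(g)$, $\hat\mu_v(g)$ and $\hat a_v$ all have error at most $\xi$.
\end{lemma}

\begin{proof}
Each average is conditioned on an event of probability at least $\rho$, so Lemma~\ref{lem:conc} applies. This settles (F1) and (F2).

In (F3), $v\in S\setminus A$ is equivalent to $v\in S\cap H$. On this event $A$ equals the set $A'$ from the previous proof, which is independent of the event. So the three averages estimate $\nu_v(g)$, $a_v$ and $h=a_v\nu_v(g)+(1-a_v)\mu_v(g)$. Suppose each has error at most $\xi'=\xi/7$; capping $\hat a_v$ does not increase its error. Then
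\[
(1-\hat a_v)\big(\hat\mu_v(g)-\mu_v(g)\big)=(\hat h-h)-\big(\hat a_v\hat\nu_v(g)-a_v\nu_v(g)\big)+(\hat a_v-a_v)\mu_v(g)
\]
has absolute value at most $3.5\xi'$. Since $1-\hat a_v\ge1/2$, the claim follows.
\end{proof}

The next lemma is the main step. An affine function that is small on typical final sets must have small coefficients, however strongly the activations are correlated.

\begin{lemma}
\label{lem:cond}
Under Assumption~\ref{as:abs}, in either diffusion model, let $m\in\{\mu_v,\nu_v\}$ and $\theta\in\mathbb R^U$. Then
\[
\sum_{u\in V\setminus\{v\}}|\theta_u|\,m(\chi_u)\le\frac{2n}{\alpha}\,m(|\theta|).
\]
\end{lemma}

\begin{proof}
Fix $(S,L,H)$. For $x\in A$, let $A_x=\Phi(S,H\cup\{x\})$ and $\Delta_x=\theta(A)-\theta(A_x)$. Take the live graph induced on $A$ and add a root with edges to $S\setminus H$. By Lemma~\ref{lem:dom}, $A\setminus A_x$ is the subtree of $x$ in the dominator tree. Hence $\Delta_x$ is the sum of $\theta_u$ over this subtree, and
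\[
\theta_x=\Delta_x-\sum_{y\text{ child of }x}\Delta_y .
\]
Each node has at most one parent, so
\begin{equation}
\label{eq:dom}
\sum_{x\in A}|\theta_x|\le2\sum_{x\in A}|\Delta_x|\le2\sum_{x\in A}\big(|\theta(A)|+|\theta(A_x)|\big).
\end{equation}

Up to a constant factor, $m(B)$ equals $\Pr[\mathcal E,\ A=B]$, where $\mathcal E$ is one of the events
\[
\{v\notin H\cup A\},\qquad\{v\in H\},\qquad\{v\in H\setminus S\}.
\]
Suppose that $(S,L,H)$ satisfies $\mathcal E$ and $x\in A$. Then $x\ne v$ and $x\notin H$. The outcome $(S,L,H\cup\{x\})$ has final set $A_x\subseteq A$, so it also satisfies $\mathcal E$. For fixed $x$, this map of outcomes is injective and multiplies probabilities by $a_x/(1-a_x)\ge\alpha$. Therefore
\[
\E\big[\one[\mathcal E,\,x\in A]\,|\theta(A_x)|\big]\le\alpha^{-1}\,\E\big[\one[\mathcal E,\,x\in H]\,|\theta(A)|\big].
\]
The events $x\in A$ and $x\in H$ are disjoint, so
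\[
\E\big[\one[\mathcal E,\,x\in A]\,(|\theta(A)|+|\theta(A_x)|)\big]\le\alpha^{-1}\,\E\big[\one[\mathcal E]\,|\theta(A)|\big].
\]
Multiply \eqref{eq:dom} by $\one[\mathcal E]$, take expectations, and apply this bound to each $x$.
\end{proof}

\begin{theorem}
\label{thm:infer}
Under Assumption~\ref{as:abs}, consider any IC network, any of the three formats, and any $\varepsilon,\beta,\delta\in(0,1)$. Given
\[
t=O\Big(\frac{n^6\Lambda^2}{\rho\,\alpha^4\beta^4\varepsilon^4}\ln\frac n\delta\Big)
\]
samples, Algorithm~\ref{alg:infer} runs in polynomial time, and with probability at least $1-\delta$ every pair $u\ne v$ satisfies
\[
|\hat p_{uv}-p_{uv}|\le\varepsilon,\qquad\text{or}\qquad \hat p_{uv}=1\ \text{ and }\ s_{uv}\le\beta .
\]
\end{theorem}

\begin{proof}
Cover $[0,\Lambda]^U$ by a grid of spacing at most $\eta/n$, with at most $(n\Lambda/\eta+2)^n=e^{O(n\Lambda)}$ points. By Lemma~\ref{lem:est} and a union bound, $O(\rho^{-1}\eta^{-2}n^2\Lambda^2\ln(n/\delta))$ samples ensure, with probability at least $1-\delta$, that
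\[
|\hat s_{uv}-s_{uv}|\le\frac{\eta}{n\Lambda},\qquad |\hat\nu_v(e^{-\lambda})-\nu_v(e^{-\lambda})|\le\eta
\]
for all $v$, all $u\in U$ and all grid points $\lambda$. Assume these bounds. Since $e^{-\lambda(B)}$ is $1$-Lipschitz in $\lambda$ for the $\ell_1$ norm, the second bound holds on the whole box with $3\eta$ in place of $\eta$.

Fix $v$. For $u\in U$, let $\lambda^*_u=\min\{\Lambda,-\ln(1-p_{uv})\}$. For each $B$, either no coordinate in $B\cup\{0\}$ is truncated and $e^{-\lambda^*(B)}=f_v(B)$, or $f_v(B)\le e^{-\lambda^*(B)}\le e^{-\Lambda}$. Define $\mu^*(B)=\nu_v(B)e^{-\lambda^*(B)}$. By Lemma~\ref{lem:ratio}, $\mu^*\ge\mu_v$ and $|\mu^*(\chi_u)-s_{uv}|\le e^{-\Lambda}$. Put
\[
\Psi(\lambda)=\nu_v(e^{-\lambda})+\sum_{u\in U}\mu^*(\chi_u)\lambda_u .
\]
Since $n\Lambda e^{-\Lambda}\le ne^{-\Lambda/2}=\eta$, we have $|\hat\Psi-\Psi|\le5\eta$ on the box. Let $\theta=\hat\lambda-\lambda^*$ and $\varphi(x)=e^{-x}-1+x\ge0$. Then
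\[
\mu_v(\varphi(\theta))\le\mu^*(\varphi(\theta))=\Psi(\hat\lambda)-\Psi(\lambda^*)\le11\eta .
\]

For $r\in(0,1]$ and all real $x$, we have $|x|\le r+3\varphi(x)/r$. Indeed, $\varphi(x)\ge\varphi(|x|)$, the ratio $\varphi(y)/y$ increases for $y>0$, and $\varphi(r)\ge r^2/3$. Taking $r=6\sqrt\eta$ gives $\mu_v(|\theta|)\le12\sqrt\eta$. By Lemma~\ref{lem:cond}, every node $u\ne v$ satisfies
\[
s_{uv}|\theta_u|\le24n\sqrt\eta/\alpha=0.24\,\beta\varepsilon .
\]
If $\hat s_{uv}\ge\beta/2$, then $s_{uv}\ge\beta/4$, so
\[
|\hat p_{uv}-p_{uv}|\le|\theta_u|+e^{-\Lambda}\le0.96\,\varepsilon+e^{-\Lambda}\le\varepsilon .
\]
Otherwise $\hat p_{uv}=1$ and $s_{uv}\le\beta$.
\end{proof}

The second alternative in the theorem is unavoidable, and it does little harm to prediction.

\begin{corollary}
\label{cor:opt}
\begin{enumerate}
\item If $p_{uv}<1-2\varepsilon$ and $t\,s_{uv}\le1/4$, then no algorithm with $t$ samples estimates the probability of edge $(u,v)$ within $\varepsilon$, with success probability $2/3$, both on the given network and on the network with $p_{uv}$ raised to $1$.
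\item On the event of Theorem~\ref{thm:infer}, replacing $p$ by $\hat p$ changes the law of $(S,H,A)$ by at most $n^2(\varepsilon+\beta)$ in total variation.
\end{enumerate}
\end{corollary}

\begin{proof}
Adding a set $F$ of pairs to $L$ changes $A$ only if some $(u,v)\in F$ has $u\in A$ and $v\notin A\cup H$. This has probability at most $\sum_{(u,v)\in F}s_{uv}$. For the first claim, take $F=\{(u,v)\}$. The two laws of $t$ samples are within $1/4$, whereas a successful estimator would separate them by $1/3$. For the second, let $F$ consist of the pairs in the second alternative, and couple every other edge with error at most $\varepsilon$.
\end{proof}

\paragraph{Discussion}
The corollary shows that a polynomial dependence on $1/s_{uv}$ is necessary, edge by edge. In format (F2), it also gives an efficient proper learner for the law of the final set under an arbitrary seed distribution. Independent seeds, which \citet{ZCSZ21} require, are not needed there because the absences supply the variation. On the other hand, our sample bound is much larger than theirs, which is logarithmic in $n$ when the other parameters are fixed.

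\subsection{Influence Maximization from Samples}
\label{sec:ims}

We compete with the best seed set inside a known set $C$ of candidates. The setting of \citet{ZCSZ21} is $C=V$.

\begin{assumption}[Candidates]
\label{as:cand}
The distribution $\mathcal D$ is a product distribution, and $q_u\ge\gamma>0$ for all $u$ in a nonempty set $C\subseteq V$.
\end{assumption}

We allow two objectives $\sigma_b$. If absences are part of the diffusion, we take $b=a$. If they are a feature of data collection only, we take $b=0$ and require $\sum_va_v\le1$. Let $S^*$ maximize $\sigma_b$ among subsets of $C$ of size at most $k$. Note that $\sigma_b(S^*)\ge1/2$.

Algorithm~\ref{alg:ims} optimizes on the estimated network and has two outputs. The set $T$ is used when no node is almost always active. The set $S^A$ is used on arbitrary networks. It needs one fresh draw $X$ from $\mathcal D$, which is available if the seeds are recorded or $q$ is known.

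\begin{algorithm}[tb]
\caption{IMS-IC from Final Sets}
\label{alg:ims}
\begin{algorithmic}[1]
\REQUIRE Samples, the set $C$, a budget $k\ge1$, and parameters $\varepsilon\in(0,1)$, $\zeta\in(0,1]$.
\STATE Run Algorithm~\ref{alg:infer} with accuracy $\varepsilon_1=\varepsilon/(16n^3)$ and $\beta=\varepsilon\gamma\zeta/(16n^4)$ to get $\hat p$.
\STATE Set $\hat b=\hat a$ if the objective is $\sigma_a$, and $\hat b=0$ if it is $\sigma_0$.
\STATE Find a nonempty $T\subseteq C$ with $|T|\le k$ that is a $\kappa$-approximation for the parameters $(\hat p,\hat b)$.
\STATE (Only for $S^A$.) Draw $X\sim\mathcal D$. Let $S^A$ be a uniformly random subset of $T\cup X$ of size $\min\{k,|T\cup X|\}$.
\end{algorithmic}
\end{algorithm}

Corollary~\ref{cor:opt} only concerns seed sets drawn from $\mathcal D$. The next lemma shows that the edges raised to $1$ are also harmless for the seed sets we may choose.

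\begin{lemma}
\label{lem:complete}
Under Assumptions~\ref{as:abs} and~\ref{as:cand}, let $F$ be a set of pairs with $s_{uv}\le\beta$. Let $\sigma^+_b$ be the influence spread after their probabilities are raised to $1$. For every nonempty $T\subseteq C$:
\begin{enumerate}
\item $\E_{X\sim\mathcal D}[\sigma_b^+(T\cup X)-\sigma_b(T\cup X)]\le4n^4\beta/\gamma$;
\item if $s_{0v}\ge\zeta$ for all $v$, then $\sigma_b^+(T)-\sigma_b(T)\le4n^4\beta/(\gamma\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $(X,L,H)$ as in a sample. Call a set $B$ \emph{leaky} if some $(u,v)\in F$ has $u\in B$ and $v\notin B\cup H$. A final set that is not leaky is unchanged when $F$ is added to $L$. A union of sets that are not leaky is not leaky.

For $z\in C$, the set $X\cup\{z\}$ has the law of $S$ given $z\in S$. So for $(u,v)\in F$,
\begin{equation}
\label{eq:leak}
\Pr[u\in\Phi(X\cup\{z\},H),\ v\notin\Phi(X\cup\{z\},H)\mid v\notin H]\le\beta/\gamma .
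\end{equation}
The set $\Phi(T\cup X,H)$ is the union of $\Phi(X\cup\{z\},H)$ over $z\in T$. Hence it is leaky with probability at most $n^3\beta/\gamma$. If $b=0$, we condition on $H=\emptyset$. This costs a factor of at most $4$, since $\prod_v(1-a_v)\ge4^{-\sum_va_v}\ge1/4$. A final set grows by at most $n$ nodes, which proves the first claim.

For the second, fix $z\in C$ and $(u,v)\in F$, and let $R=\Phi(\{z\},H)$. Condition on $v\notin H$ and $R=B$, where $u\in B$ and $v\notin B$. The event $R=B$ consists of a condition on the nodes and edges inside $B$, together with the condition, for each $y\notin B$, that $y$ is absent or receives no live edge from $B$. These conditions involve disjoint sets of independent variables.

Thus $X$ and the edges inside $V\setminus B$ keep their law. Independently of them, the nodes $y\notin B\cup\{v\}$ are absent independently, each with probability at least $a_y$. No live path through present nodes leaves $B$, so $X$ can reach $v$ only inside $V\setminus B$. By monotonicity of reachability,
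\[
\Pr[v\notin\Phi(X,H)\mid v\notin H,\ R=B]\ge s_{0v}\ge\zeta .
\]
Summing over $B$ and using \eqref{eq:leak} gives
\[
\Pr[u\in R,\ v\notin R\mid v\notin H]\le\beta/(\gamma\zeta).
\]
The rest of the argument is as before, applied to $\Phi(T,H)=\bigcup_{z\in T}\Phi(\{z\},H)$.
\end{proof}

\begin{theorem}
\label{thm:ims}
Under Assumptions~\ref{as:abs} and~\ref{as:cand}, consider any IC network and any of the three formats. Let $b=a$, or let $b=0$ and $\sum_va_v\le1$. Algorithm~\ref{alg:ims} makes one call to the $\kappa$-approximation algorithm, and otherwise uses samples and time polynomial in $n,1/\alpha,1/\gamma,1/\zeta,1/\varepsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$:
\begin{enumerate}
\item if $\sum_uq_u\le ck$, then $\E[\sigma_b(S^A)]\ge\big(\frac{\kappa}{1+c}-\varepsilon\big)\sigma_b(S^*)$, where the expectation is over the last line of the algorithm and one may take $\zeta=1$;
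\item if $s_{0v}\ge\zeta$ for all $v$, then $\sigma_b(T)\ge(\kappa-\varepsilon)\sigma_b(S^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:infer} holds and, by Lemma~\ref{lem:est}, $|\hat b_v-b_v|\le\varepsilon_1$ for all $v$. Let $F$ consist of the pairs with $\hat p_{uv}=1$ and $s_{uv}\le\beta$.

Each of the $n^2$ parameters defining $\sigma_b^+$ is within $\varepsilon_1$ of the corresponding entry of $(\hat p,\hat b)$. Coupling the coins shows that the two influence functions differ by at most $n^3\varepsilon_1=\varepsilon/16$ on every set. As $\sigma_b^+\ge\sigma_b$,
\[
\sigma_b^+(T)\ge\kappa\,\sigma_b(S^*)-\varepsilon/8 .
\]
If $s_{0v}\ge\zeta$ for all $v$, Lemma~\ref{lem:complete} gives $\sigma_b(T)\ge\sigma_b^+(T)-\varepsilon/4$. Since $\sigma_b(S^*)\ge1/2$, the second claim follows.

For the first, order $T\cup X$ at random. By submodularity the expected marginal gains are nonincreasing, so
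\[
\E[\sigma_b(S^A)\mid X]\ge\frac{k}{k+|X|}\,\sigma_b(T\cup X).
\]
The difference $d(X)=\sigma_b^+(T\cup X)-\sigma_b(T\cup X)$ is nonnegative, and has mean at most $\varepsilon/4$ by Lemma~\ref{lem:complete}. Also $\sigma_b(T\cup X)\ge\sigma_b^+(T)-d(X)$. Jensen's inequality now gives
\[
\E[\sigma_b(S^A)]\ge\E\Big[\frac{k}{k+|X|}\Big]\sigma_b^+(T)-\frac\varepsilon4\ge\frac{\sigma_b^+(T)}{1+c}-\frac\varepsilon4\ge\Big(\frac\kappa{1+c}-\varepsilon\Big)\sigma_b(S^*).
\]
\end{proof}

The first claim gives a constant ratio for constant $c$, and $\kappa-2\varepsilon$ for $c=\varepsilon$. These correspond to the two network-independent guarantees of \citet{ZCSZ21}.

\section{Algorithms under the LT Model}
\label{sec:lt}

Under the LT model the ratio in Lemma~\ref{lem:ratio} is affine, so we fit it by least squares. Assume that $\gamma\le q_u\le1-\gamma$ for all $u$, and fix $v$. Let
\[
Z=\Big\{z\in\mathbb R_{\ge0}^U:\ \gamma\le z_0\le1,\ \sum_{u\ne0}z_u\le z_0\Big\},\qquad g_z(B)=z_0-\sum_{u\in B}z_u .
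\]
Then $f_v=g_{z^*}$, where $z^*\in Z$ is given by $z^*_0=1-q_v$ and $z^*_u=(1-q_v)w_{uv}$. The objective in Algorithm~\ref{alg:lt} is a convex quadratic, and the constraints ensure that the output is a valid LT network.

\begin{algorithm}[tb]
\caption{Estimate Edge Weights from Final Sets}
\label{alg:lt}
\begin{algorithmic}[1]
\REQUIRE Samples in format (F1) or (F3), and a parameter $\varepsilon\in(0,1)$.
\STATE Set $\eta=(\alpha\gamma^2\varepsilon/(45n))^2$.
\FOR{each $v\in V$}
\STATE Find $\hat z$ minimizing $\hat Q(z)=\hat\nu_v(g_z^2)-2\hat\mu_v(g_z)$ over $Z$, up to additive error $\eta$.
\STATE Set $\hat w_{uv}=\hat z_u/\hat z_0$ for all $u\in V\setminus\{v\}$.
\ENDFOR
\STATE \textbf{return} $\hat w$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lt}
Under Assumption~\ref{as:abs}, consider any LT network and format (F1) or (F3), with $\gamma\le q_u\le1-\gamma$ for all $u$. Given
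\[
t=O\Big(\frac{n^4}{\rho\,\alpha^4\gamma^8\varepsilon^4}\ln\frac n\delta\Big)
\]
samples, with probability at least $1-\delta$, Algorithm~\ref{alg:lt} satisfies $\sum_u|\hat w_{uv}-w_{uv}|\le\varepsilon$ for all $v$. Consequently, polynomially many samples and polynomial time give a $(\kappa-\varepsilon)$-approximation for maximizing $\sigma$.
\end{theorem}

\begin{proof}
Let $Q(z)=\nu_v(g_z^2)-2\mu_v(g_z)$. By Lemma~\ref{lem:ratio}, $Q(z)-Q(z^*)=\nu_v((g_z-g_{z^*})^2)$. For $z\in Z$, the value $Q(z)$ is a linear combination of the numbers $\nu_v(\chi_u\chi_{u'})$ and $\mu_v(\chi_u)$, with coefficients of total absolute value at most $8$. By Lemma~\ref{lem:est} and a union bound, we may assume that all these numbers are estimated within $\eta$.

Then $\theta=g_{\hat z}-g_{z^*}$ satisfies $\nu_v(\theta^2)\le17\eta$, so $\nu_v(|\theta|)\le5\sqrt\eta$. For $u\ne0$ we have $\nu_v(\chi_u)\ge q_u(1-a_u)\ge\gamma/2$. Lemma~\ref{lem:cond} gives
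\[
d:=\sum_{u\ne0}|\theta_u|\le\frac{20n\sqrt\eta}{\alpha\gamma}.
\]
Since $\nu_v$ is a probability measure here, $|\theta_0|\le5\sqrt\eta+d$. Therefore
\[
\sum_{u\ne0}|\hat w_{uv}-w_{uv}|=\frac1{\hat z_0}\sum_{u\ne0}|\hat z_u-w_{uv}\hat z_0|\le\frac{d+|\theta_0|}{\gamma}\le\frac{45n\sqrt\eta}{\alpha\gamma^2}=\varepsilon .
\]

For IMS, run the algorithm with accuracy $\varepsilon/(2n^2)$ and optimize on $\hat w$. The edge selections under $w$ and $\hat w$ can be coupled to agree at all nodes except with probability $\varepsilon/(2n)$. So the two influence functions differ by at most $\varepsilon/2$ on every set. The optimum is at least $1$, which gives the stated ratio.
\end{proof}

\section{Lower Bounds}
\label{sec:lb}

Both lower bounds concern the IC model and hold regardless of running time. They use two distributions with equal low moments.

\begin{lemma}
\label{lem:mom}
For integers $\ell\ge1$ and $k\ge\ell^2$, there are distributions $m^+$ and $m^-$ on $[0,1]$, each with at most $\ell+3$ atoms, whose moments of order at most $\ell$ agree, and such that
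\[
m^+(\{1-1/k\})\ge1-\ell^2/k,\qquad m^-(\{1\})\ge1-\ell^2/k .
\]
\end{lemma}

\begin{proof}
Markov's inequality for polynomials \citep[see][]{BE95} states that $\max_{[0,1]}|P'|\le2\ell^2\max_{[0,1]}|P|$ when $\deg P\le\ell$. Hence
\[
|P(1-1/k)-P(1)|\le(2\ell^2/k)\max_{[0,1]}|P|.
\]
Let $\psi(y)=(1,y,\dots,y^\ell)$, and let $K$ be the convex hull of $\{\pm\psi(y):y\in[0,1]\}$. By the separation theorem, $\psi(1-1/k)-\psi(1)\in(2\ell^2/k)K$. By Carath\'eodory's theorem, this vector equals $\int\psi\,d\tau^--\int\psi\,d\tau^+$ for nonnegative measures $\tau^\pm$ that together have at most $\ell+2$ atoms and mass $2\ell^2/k$. The first coordinate shows that each has mass $\ell^2/k$. Add a unit atom at $1-1/k$ to $\tau^+$ and a unit atom at $1$ to $\tau^-$, and normalize.
\end{proof}

\subsection{Final Sets without Absences}

\begin{theorem}
\label{thm:exp}
For infinitely many $n$ there is $k=\Theta(n^{1/3})$ such that the following holds. Let $a_v=\alpha$ for all $v$, where $\alpha=0$ is allowed. Consider either of two settings:
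\begin{enumerate}
\item[(i)] every node is seeded independently with probability $k/n$, $C=V$, and we see $(H,A)$;
\item[(ii)] only the nodes of a certain known set $C$ are seeded, independently with probability $k/n$, and we see $(S,H,A)$.
\end{enumerate}
For every algorithm that uses $t\le\min\{2^{n^{1/12}},\,1/(n^2\alpha)\}$ samples and outputs at most $k$ nodes, there is an IC network on which its output $T$ satisfies
\[
\E[\sigma(T)]\le28\,n^{-1/12}\max_{T'\subseteq C,\ |T'|\le k}\sigma(T').
\]
Moreover, this network has $s_{0v}\ge1/2$ for all $v$.
\end{theorem}

For $\alpha=0$, setting (i) satisfies both IC assumptions of \citet{ZCSZ21}, so timestamps would give ratio $1-1/e-\varepsilon$. For $\alpha=1/n$, Theorem~\ref{thm:ims} gives that ratio in both settings. The theorem also shows that a polynomial dependence on $1/\alpha$ is necessary.

Fix an integer $\ell\ge13$, and put $k=\ell^4$ and $J=\ell+3$. The network has $\ell$ disjoint groups $I_1,\dots,I_\ell$, each consisting of $k$ \emph{inputs} with no incoming edges. In setting (ii), $C$ is the set of inputs. The number of nodes will depend only on $\ell$ and lie in $[\ell^{12},2\ell^{12}]$. Let $q=k/n\le\ell^{-8}$. Let $q'$ be the seed probability of the other nodes, so $q'=q$ in (i) and $q'=0$ in (ii).

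\paragraph{Chains}
Given a group $I$ and $m\in\{m^+,m^-\}$, list the atoms of $m$ as $y_1\ge\dots\ge y_J$, with positive masses $m_1,\dots,m_J$, splitting atoms if necessary. Put
\[
N=\sum_jm_j(1-q')^{-j},\qquad \pi_j=m_j(1-q')^{-j}/N .
\]
Then $1\le N\le(1-q')^{-J}\le2$ and $\pi_j\le2m_j$. A \emph{chain} has nodes $c_1,\dots,c_J,d_1,\dots,d_J$ and the following edges.
\begin{itemize}
\item For $j<J$, the edge $(c_{j+1},c_j)$ has probability $(\pi_{j+1}+\dots+\pi_J)/(\pi_j+\dots+\pi_J)$. Thus, with probability $\pi_j$, the nodes reaching $c_1$ along these edges are exactly $c_1,\dots,c_j$.
\item Each input in $I$ has an edge to $c_j$ of probability $1-y_j/y_{j-1}$, where $y_0=1$ and $0/0=1$. Thus it has no live edge into $\{c_1,\dots,c_j\}$ with probability $y_j$.
\item Each $d_j$ has an edge to $c_1$ of probability $r$, where $r\in[0,1]$ solves $(1-q'r)^J=N(1-q')^J$. A solution exists by the bounds on $N$.
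\end{itemize}
We call $c_1$ the \emph{head}, and speak of a \emph{plus} or \emph{minus} chain according to $m$. The chain \emph{fires} if a seed reaches its head using only these edges.

Suppose $s$ inputs in $I$ are seeded and each chain node is seeded with probability $q'$. The chain fails to fire with probability
\begin{equation}
\label{eq:fire}
(1-q'r)^J\sum_j\pi_j(1-q')^jy_j^s=(1-q')^J\sum_jm_jy_j^s .
\end{equation}
By Lemma~\ref{lem:mom}, this is the same for plus and minus chains when $s\le\ell$.

If instead the $s$ inputs are the only seeds, the chain fires with probability $h^\pm(s)=\sum_j\pi_j(1-y_j^s)$. The weights $\pi_j$ put mass at most $2\ell^2/k=2/\ell^2$ outside the main atom. Hence
\begin{equation}
\label{eq:h}
h^-(s)\le\frac2{\ell^2},\qquad h^+(s)\le\frac sk+\frac2{\ell^2},\qquad h^+(k)\ge\Big(1-\frac2{\ell^2}\Big)\Big(1-\frac1e\Big)\ge\frac12 .
\end{equation}

\paragraph{Blocks}
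A \emph{block} contains one plus chain and one minus chain for each group, two \emph{exits} $x$ and $x'$, and $\ell^5$ \emph{followers}. The exit $x$ has edges of probability $1$ to the followers. Both exits have edges of probability $1$ to all chain nodes of the block. These last edges erase the evidence of which chain fired.

In the network $G_i$, each head has one edge of probability $\ell^{-2}$ to an exit. The plus chain of $I_i$ and the minus chains of the other groups point to $x$. The remaining chains point to $x'$.

The network consists of the inputs and $\ell^7$ blocks. It has $\ell^{12}$ followers and $\ell^5+\ell^7(4\ell J+2)\le6\ell^9$ other nodes. A node is inactive whenever no input and no node of its block is seeded. This has probability at least $1-3\ell^5q\ge1/2$, so $s_{0v}\ge1/2$.

Call a sample \emph{typical} if $H=\emptyset$ and every group contains at most $\ell$ seeds.

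\begin{lemma}
\label{lem:same}
The law of a typical sample is the same for all $G_i$.
\end{lemma}

\begin{proof}
Condition on $H=\emptyset$ and on the seeded inputs, with at most $\ell$ in each group. In setting (ii) this determines $S$. The blocks are now independent, so consider one of them.

Let $B$ be the set of chain nodes reached without using an edge out of an exit. Its law does not depend on $i$. Let $Y$ be the event that $x$ is a seed or receives a live edge from $B$. Let $W\supseteq Y$ be the event that $x$ is a seed or has any live incoming edge. Define $Y'$ and $W'$ in the same way for $x'$.

If neither $Y$ nor $Y'$ occurs, both exits are inactive and the active chain nodes are $B$. For each $B_0$, the probability that this happens with $B=B_0$ is
\[
\Pr[B=B_0]\,(1-q')^2\,(1-\ell^{-2})^{\#\{\text{heads in }B_0\}},
\]
which does not depend on $i$.

If $Y$ or $Y'$ occurs, all chain nodes are active. Then $x$ is active exactly when $W$ occurs, and $x'$ exactly when $W'$ occurs. The events $Y,W,Y',W'$ are determined by the seeding of the exits, the edges into the exits, and the firing of the chains. These variables are independent. Each exit is attached to exactly one chain of each group, and by \eqref{eq:fire} that chain's firing probability does not depend on its sign. So the joint law of $Y,W,Y',W'$ does not depend on $i$.

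Finally, a follower is active exactly when it is a seed or $x$ is active.
\end{proof}

\begin{lemma}
\label{lem:gap}
In $G_i$, we have $\sigma(I_i)\ge\ell^{10}/2$. Every set $T$ with $|T|\le k$ satisfies
\[
\sigma(T)\le\ell^{10}\Big(\frac{|T\cap I_i|}{k}+\frac{11}\ell\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:h}, the set $I_i$ activates each exit $x$ with probability at least $\ell^{-2}/2$. There are $\ell^{12}$ followers, which gives the first claim.

For the second, the nodes that are not followers contribute at most $6\ell^9$. The seeds that are not inputs reach at most $k\ell^5=\ell^9$ followers. It remains to count the followers reached from the inputs in $T$. With only these seeds, define $Y,Y',W$ as above. By \eqref{eq:h},
\[
\Pr[Y]\le\ell^{-2}\Big(\frac{|T\cap I_i|}k+\frac2\ell\Big),\qquad \Pr[Y']\le\ell^{-2}\Big(1+\frac2\ell\Big)\le2\ell^{-2},\qquad \Pr[W]\le\frac1\ell .
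\]
The exit $x$ is active only if $Y$ occurs, or both $Y'$ and $W$ occur. The last two events are independent. So $x$ is active with probability at most $\ell^{-2}(|T\cap I_i|/k+4/\ell)$. Multiplying by $\ell^{12}$ and adding $7\ell^9$ proves the claim.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{thm:exp}.}
A sample is atypical with probability at most $n\alpha+\ell(kq)^{\ell+1}\le n\alpha+\ell^{-4\ell}$, and this probability does not depend on $i$. Since $t\le\ell^\ell$ and $tn\alpha\le1/n$, all samples are typical except with probability at most $1/\ell$.

Choose $i$ uniformly at random. By Lemma~\ref{lem:same}, given that all samples are typical, the output $T$ is independent of $i$. The groups are disjoint, so $\E|T\cap I_i|/k\le2/\ell$. Lemma~\ref{lem:gap} gives $\E[\sigma(T)]\le13\ell^9$. Thus, for some $i$, the expected ratio is at most $26/\ell\le28\,n^{-1/12}$. \hfill$\square$

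\subsection{Timestamps without Absences}

Theorem~\ref{thm:ims} allows $q_u=0$ outside $C$. No such theorem holds for timestamped cascades in the standard model.

\begin{theorem}
\label{thm:time}
Fix $\kappa_0\in(0,1)$. Suppose there are no absences, only the nodes of $C$ are seeded, independently with probability $k/n$, and all activation times are recorded. An algorithm that outputs a subset of $C$ of size at most $k$ with expected ratio at least $\kappa_0$ on all IC networks needs $n^{\Omega(\log n/\log\log n)}$ samples for infinitely many $n$.
\end{theorem}

\begin{proof}
Fix an integer $g>12/\kappa_0$. Let $\ell$ be large, put $k=g^2\ell^2$, and take $m^\pm$ from Lemma~\ref{lem:mom}. For each atom $y$, consider a random set $R\subseteq[k]$ that contains each element independently with probability $1-y$. By Carath\'eodory's theorem, its law can be replaced by one with at most $(k+1)^\ell+2$ atoms, preserving $\Pr[R\cap X\ne\emptyset]$ for all $X$ with $|X|\le\ell$ and for $X=[k]$.

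Mix these laws according to $m^\pm$ to get random sets $R^\pm$, and let $h^\pm(X)=\Pr[R^\pm\cap X\ne\emptyset]$. Then $h^+(X)=h^-(X)$ for $|X|\le\ell$. For all $X$,
\[
h^-(X)\le g^{-2},\qquad h^+(X)\le|X|/k+g^{-2},\qquad h^+([k])\ge1/2 .
\]

Let $C$ consist of groups $I_1,\dots,I_g$, each a copy of $[k]$. For each group, each sign, and each set $R$ in the corresponding support, add a \emph{hub} with edges of probability $1$ from the members of $R$ in that group. Add $M=k^{2\ell+4}$ sinks. For large $\ell$ there are at most $M/g$ other nodes, and $\ell=\Theta(\log n/\log\log n)$.

In $G_i$, the plus hubs of $I_i$ and the minus hubs of the other groups have an edge to every sink. For the hub of $R$, its probability is $1-\exp(-\Pr[R^\pm=R])$. The remaining hubs have no outgoing edges.

A seed set $S\subseteq C$ activates the same hubs at time $1$ in every $G_i$. At time $2$ it activates each sink independently with probability
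\[
1-\exp\Big(-h^+(S\cap I_i)-\sum_{j\ne i}h^-(S\cap I_j)\Big).
\]
This does not depend on $i$ if every group has at most $\ell$ seeds. Since $k^2/n\le n^{-1/2}$, that condition holds in all of $t\le n^{\ell/2}$ samples, except with probability at most $gn^{-1/2}\le1/g$.

For uniformly random $i$, the output $T$ therefore has $\E|T\cap I_i|/k\le2/g$. Moreover,
\[
\sigma(T)\le M\Big(\frac{|T\cap I_i|}k+\frac2g\Big),\qquad \sigma(I_i)\ge M(1-e^{-1/2})\ge\frac M3 .
\]
For some $i$ the expected ratio is thus at most $12/g<\kappa_0$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:con}

In the standard IC model, IMS from final active sets needs exponentially many samples. With an inverse-polynomial rate of independent absences, IMS and the inference of all statistically recoverable edge probabilities take polynomial time on every directed network.

Several questions remain. Our polynomial bounds have large exponents, and it would be useful to reduce them on sparse networks. We do not determine the sample complexity on networks with cycles when there are no absences, the seeds are recorded, and every node can be a seed. Finally, our algorithms must sometimes be able to recognize that a node was absent, either from a record or from a failed seed. We do not know whether absences still help when they are never revealed.

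\end{document}
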